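# Distributional stability beyond critical masses in binary games with positive externality

Claude

*Autonomous unpublished manuscript*

**Abstract**

When payoff types are persistent, an aggregate equilibrium is distributionally stable if it attracts every nearby aggregate strategy, no matter which types take which action. Zusai (2018a) introduced this notion and gave a sufficient condition based on critical masses. We obtain exact conditions for binary games with positive externality, a Lipschitz payoff function and type distribution, and finitely many equilibria, none of them semi-stable. We characterize critical masses and show that they can fail to detect stability. Our main result is a closed formula for the limit of the distributional basin of attraction under tempered best response dynamics as their payoff sensitivity $k$ grows. At nondegenerate tipping points the error is $O(k^{-1}\log k)$, and this order is optimal. We also determine exactly which equilibria are distributionally stable under all monotone dynamics.

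*Keywords:* evolutionary dynamics, payoff heterogeneity, distributional stability, tipping, equilibrium selection

## 1 Introduction

In this paper, we ask when the initial mass of participants in an entry game is enough to predict the long-run outcome. Ely and Sandholm (2005) show that it always is under the standard best response dynamic (BRD), because the aggregate strategy follows an autonomous equation. This fails under the tempered BRD (tBRD) of Zusai (2018b), in which agents with more to gain switch faster. Zusai (2018a) shows that an unfavorable assignment of actions to types can then carry the society from one locally stable equilibrium to another. He calls an aggregate equilibrium *distributionally stable* if it attracts all nearby aggregate strategies under every assignment.

His main tool is a *distributional critical mass*, a participation level at which the aggregate moves in the same direction under every assignment. His Theorem 3 gives a sufficient condition for one: the marginal agent must switch at least as fast as everyone who would move the other way. To our knowledge this remains the best general test of distributional stability. It cannot establish instability. It also fails at every interior point when types are unbounded in both directions and the tempering function is strictly increasing.

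We first replace that condition by a necessary and sufficient one (Theorem 1). Even exact critical masses turn out to miss stable equilibria, so we go on to study the basin of attraction itself. We assume positive externality, Lipschitz continuity, and finitely many equilibria, none semi-stable. Around each unstable equilibrium $a$ lies a band $[L(a),U(a)]$ of initial masses, inside which the outcome depends on the assignment. These bands determine distributional stability, and we bound their endpoints from both sides for every monotone dynamic (Theorems 2 and 3).

Our main result, Theorem 4, is that the bounds meet as the tBRD becomes sensitive to payoffs. If $F(m)$ is the payoff from entry at participation $m$ and $P$ is the c.d.f. of outside options, then

$$L(a)\to\max_{m\le a}\big[m-P(2F(m)-F(a))\big],\qquad U(a)\to 1+\min_{m\ge a}\big[m-P(2F(m)-F(a))\big].$$

Apart from ties, this decides distributional stability under all sufficiently sensitive tBRDs. Theorem 5 gives a necessary and sufficient condition for stability under all monotone dynamics at once.

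Zusai (2018a, Section 5) argues informally that raising sensitivity selects one equilibrium, which is the risk-dominant one in linear games. For symmetric unimodal types and three equilibria, we prove that no tBRD keeps the risk-dominated equilibrium while eliminating the risk-dominant one. However, both may survive, or neither. In nonlinear games, a unique survivor need not maximize the potential.

Several ingredients come from earlier work. Tipping with heterogeneous thresholds goes back to Granovetter (1978) and Schelling (1978). Comparison arguments are standard for supermodular games (Hofbauer and Sandholm, 2007), and Zusai (2018a, Theorems 7 and 8) already compares a trajectory with one whose switching rates are frozen. Theorem 1 applies the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). The extremal dynamics in Theorem 5 resemble the one-directional improvement paths that Arditti et al. (2021) use in finite threshold games.

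Section 2 describes the model. Section 3 treats critical masses, and Section 4 bounds the band for a given dynamic. Section 5 contains the exact formulas and their consequences for selection. Section 6 concludes, and the appendix contains the proofs.

## 2 Model

### 2.1 Binary aggregate games

A unit mass of agents choose between $I$ (In) and $O$ (Out), and those who choose $I$ are **participants**. Each agent has a permanent type $\theta\in\mathbb R$, with distribution $\mathbb P$ and c.d.f. $P$. We write $\mathbb E$ for expectation over types and $\mathbb E[f;A]$ for $\mathbb E[f\mathbf 1_A]$.

A **composition** is a measurable function $x:\mathbb R\to[0,1]$ giving each type's participation rate. Compositions are identified and compared $\mathbb P$-almost everywhere. The **aggregate strategy** is $m=\mathbb Ex$. Action $I$ pays $F(m)$ and action $O$ pays $\theta$.

**Assumption 1** (Positive externality and Lipschitz continuity). *$F:[0,1]\to\mathbb R$ is nondecreasing and $L_F$-Lipschitz, and $P$ is $L_P$-Lipschitz.*

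Put $G=P\circ F$. An **aggregate equilibrium** is a fixed point of $G$. An equilibrium $m^*$ is **stable** if $G(m)-m$ has the sign of $m^*-m$ for $m\in[0,1]$ near $m^*$. An equilibrium $a\in(0,1)$ is a **tipping point** if $G(m)-m$ has the sign of $m-a$ near $a$. A tipping point is **nondegenerate** if $\liminf_{m\to a}|G(m)-m|/|m-a|>0$.

**Assumption 2** (No semi-stable equilibria). *There are finitely many aggregate equilibria, and each is stable or a tipping point.*

The two kinds of equilibria then alternate, and the smallest and the largest are stable.

### 2.2 Monotone dynamics

**Definition 1** (Monotone dynamic). A monotone dynamic is given by nondecreasing functions $Q_I,Q_O:\mathbb R\to[0,\bar Q]$, with $\bar Q<\infty$, that vanish on $(-\infty,0]$ and are positive on $(0,\infty)$. It is a **tBRD** if $Q_I=Q_O=Q$.

This class contains the monotone exact optimization dynamics of Zusai (2018a). We do not require the rates to be continuous.

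A path of compositions $y_t$ is **driven by** a continuous payoff path $g_t$ if, for each $\theta$, it is the absolutely continuous solution of the linear equation

$$\dot y_t(\theta)=(1-y_t(\theta))\,Q_I(g_t-\theta)-y_t(\theta)\,Q_O(\theta-g_t).$$

A **trajectory** is a path $x_t$ driven by $F(m_t)$, where $m_t=\mathbb Ex_t$. Multiplying both rates by a positive constant only rescales time. Under the standard BRD, $Q=1$ on $(0,\infty)$ and $\dot m=G(m)-m$.

### 2.3 Comparison and convergence

Existence and convergence results of the following kind are due to Zusai (2019). We include short proofs for our class of dynamics.

**Lemma 1** (Comparison). *Consider a monotone dynamic under Assumption 1. Each composition $x_0$ starts a unique trajectory. Suppose that $y$ is driven by $g$, that $y_0\le x_0$, and that $g_t\le F(\mathbb Ey_t)$ on $[0,T]$. Then $y_t\le x_t$ on $[0,T]$.*

**Lemma 2** (Convergence and traps). *Consider a monotone dynamic under Assumptions 1 and 2, and let $w\in[0,1]$.*

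*i) Along every trajectory, $m_t$ converges to an aggregate equilibrium $m_\infty$.*

*ii) If $\mathbb E[x_T;\theta\le F(w)]\ge w$, then $m_t\ge w$ for all $t\ge T$.*

*iii) If $\mathbb E[1-x_T;\theta\ge F(w)]\ge 1-w$, then $m_t\le w$ for all $t\ge T$.*

The model is preserved by a **reflection** that exchanges the two actions. It replaces $\theta$ by $-\theta$, $x(\theta)$ by $1-x(-\theta)$ and $F(m)$ by $-F(1-m)$, and it swaps $Q_I$ with $Q_O$. The aggregate strategy becomes $1-m$. So each result on downward movements has an upward counterpart.

## 3 Distributional stability and critical masses

The **distributional basin** $B(m^*)$ of an equilibrium $m^*$ is the set of $m_0\in[0,1]$ such that $m_\infty=m^*$ for every composition with $\mathbb Ex_0=m_0$. Following Zusai (2018a), $m^*$ is **distributionally stable** if $B(m^*)$ is a neighborhood of $m^*$ in $[0,1]$.

**Definition 2** (Tipping band). The tipping band of a tipping point $a$ is $[L(a),U(a)]$, where

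$$L(a)=\inf\{\mathbb Ex_0: m_\infty\ge a\},\qquad U(a)=\sup\{\mathbb Ex_0: m_\infty\le a\}.$$

The composition $\mathbf 1\{\theta\le F(a)\}$ is stationary, so the band contains $a$. Under the standard BRD it contains nothing else.

For a stable equilibrium $m^*$, denote the adjacent tipping points by $a_-<m^*<a_+$. If one of them does not exist, put $U(a_-)=-\infty$ or $L(a_+)=+\infty$, respectively.

**Proposition 1** (Basins from bands). *Consider a monotone dynamic under Assumptions 1 and 2. No tipping point is distributionally stable. For a stable equilibrium $m^*$,*

$$(U(a_-),L(a_+))\cap[0,1]\ \subset\ B(m^*)\ \subset\ [U(a_-),L(a_+)].$$

*Thus $m^*$ is distributionally stable if and only if $U(a_-)<m^*<L(a_+)$.*

### 3.1 An exact test for critical masses

A level $z$ is a **distributional critical mass** to increase $m$ if $\dot m>0$ at every composition with $\mathbb Ex=z$. Critical masses to decrease $m$ are defined by reflection.

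For $z\in(0,1)$, choose a cut-off type $\theta_z$ with $P(\theta_z)=z$, and let

$$e(z)=\mathbb P\{\theta: Q_O(\theta-F(z))>Q_I(F(z)-\theta_z)\}.$$

This is the mass of types that would leave faster than the cut-off type enters. At interior points, Theorem 3 of Zusai (2018a) says that $z$ is a critical mass to increase $m$ if $G(z)>z$ and $e(z)=0$.

**Theorem 1** (Characterization of critical masses). *Fix $z\in[0,1]$, and put $r_I=Q_I(F(z)-\theta)$ and $r_O=Q_O(\theta-F(z))$. Then*

$$\min_{x:\,\mathbb Ex=z}\dot m=\max_{\lambda\ge0}\Big[\mathbb E\min\{r_I,\lambda\}-\lambda z-\mathbb E(r_O-\lambda)_+\Big].\tag{1}$$

*Hence $z$ is a distributional critical mass to increase $m$ if and only if the bracket is positive for some $\lambda\geq 0$. Monotonicity of $F$, $Q_I$ and $Q_O$ is not needed.*

To recover the earlier theorem, take $\lambda=Q_I(F(z)-\theta_z)$. If $e(z)=0$, the bracket equals $\mathbb E[r_I;\theta>\theta_z]$, which is positive when $G(z)>z$.

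### 3.2 Critical masses with a buffer

A level can protect an equilibrium without being a critical mass. It is enough to start with a margin that absorbs the fast leavers.

**Theorem 2** (Buffered critical mass). *Consider a monotone dynamic under Assumption 1. If $z\in(0,1)$, $G(z)>z$ and $\mathbb Ex_0\ge z+e(z)$, then $m_t\ge z$ for all $t$.*

Under any tBRD, $e(z)\le1-P(2F(z)-\theta_z)$. So the theorem can be applied without knowing the tempering function.

*Example 1* (Logistic types). Let $F(m)=m-1/2$ and $P(\theta)=(1+\tanh 2\beta\theta)/2$, with $\beta>1$. The tipping point is $a=1/2$. The stable equilibria are $(1\pm s_\beta)/2$, where $s_\beta>0$ solves $s=\tanh\beta s$. If $Q$ is strictly increasing on $(0,\infty)$, then $e(z)>0$ at every interior point, and the earlier test is silent.

Take $\beta=1.4$ and $z=0.7$. Then $z+e(z)<0.9$, while the upper equilibrium is about $0.907$. By Theorem 2 and symmetry, both stable equilibria are distributionally stable under every tBRD. ∎

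## 4 Distributional instability and the tipping band

A collapse below $a$ is a race. Participants must leave before the types up to the tipping type $F(a)$ have entered. At participation $m$, the tipping type enters at rate $Q_I(F(m)-F(a))$, and type $\theta$ leaves at rate $Q_O(\theta-F(m))$. Accordingly, for $w\in[0,1]$ and $K>0$, define

$$H(w,K)=\inf_{m\in[w,1]}\Big[m+\mathbb P\big\{\theta:Q_O(\theta-F(m))>K\,Q_I(F(m)-F(w))\big\}\Big].$$

The inequality $m_0\le H(w,K)$ says that, at each level $m$ on the way down, there are enough fast leavers to account for the fall $m_0-m$.

**Theorem 3** (Two-sided bounds for a given dynamic). *Consider a monotone dynamic under Assumptions 1 and 2. Let $a$ be a tipping point, let $w\in[0,1]$, and put $\gamma=|G(w)-w|$.*

*i) If $w<a$ and $G(w)<w$, then $U(a)\ge H(w,4/\gamma^2)-\gamma$.*

*ii) If $w>a$ and $G(w)>w$, then $U(a)\le H(w,\gamma^2)+\gamma$.*

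The escapes in Zusai (2018a) are illustrated with the reversed composition, in which only the highest types participate. Part i) uses a different one: the nonparticipants form an interval of types starting at $F(w)$. The participants at the top supply a fast outflow. Those at the bottom remove what would otherwise be the fastest inflow.

The bounds are asymptotically tight, even if entry and exit follow different rules. Suppose that $Q_I$ and $Q_O$ are continuous, and strictly increasing on $(0,\infty)$. The set in the definition of $H$ is then a half-line whose endpoint in $(-\infty,\infty]$ moves continuously, so $H$ is continuous. Raising both rates to the power $n$ turns $H(w,K)$ into $H(w,K^{1/n})$. Letting $n\to\infty$ and then $w\to a$ gives $U(a)\to H(a,1)$.

## 5 Equilibrium selection

### 5.1 Selection under payoff-sensitive dynamics

Fix a number $D>F(1)-F(0)$.

**Definition 3** (Sensitivity). A tBRD is **$k$-sensitive** if $e^{-kq}Q(q)$ is nondecreasing on $(0,D]$.

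For example, $Q(q)=\min\{q/D,1\}^n$ is $(n/D)$-sensitive. Nothing beyond monotonicity and boundedness is required above $D$, so switching costs may have bounded support.

For a tipping point $a$, put

$$\Phi_a(m)=m-P(2F(m)-F(a)),\qquad L_\infty(a)=\max_{[0,a]}\Phi_a,\qquad U_\infty(a)=1+\min_{[a,1]}\Phi_a.\tag{2}$$

**Theorem 4** (Exact limit of the tipping band). *Under Assumptions 1 and 2, let $a$ be a tipping point.*

*i) As $k\to\infty$, $L(a)\to L_\infty(a)$ and $U(a)\to U_\infty(a)$, uniformly over $k$-sensitive tBRDs.*

*ii) If $a$ is nondegenerate, both errors are $O(k^{-1}\log k)$, again uniformly.*

*iii) Suppose that $a$ is nondegenerate and that the minimum in (2) is attained at some $\hat m\in(a,1)$. Suppose also that $F$ is $C^2$ near $\hat m$ and $P$ is $C^2$ near $2F(\hat m)-F(a)$. Then the $k$-sensitive tBRD with $Q(q)=e^{k\min\{q,D\}}-1$ for $q>0$ satisfies*

$$U(a)\le U_\infty(a)-\frac{\log k}{8L_Fk}$$

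*for all large $k$. So the order in ii) cannot be improved.*

The factor 2 in (2) comes from the race. Type $\theta$ leaves faster than the tipping type enters when $\theta-F(m)>F(m)-F(a)$. Thus $-\Phi_a$ is the velocity of the standard BRD in a game whose externality has been doubled around $a$.

Proposition 1 and Theorem 4 give the following rule, with the same conventions for missing tipping points.

**Corollary 1** (Surviving equilibria). *Under Assumptions 1 and 2, let $m^*$ be a stable equilibrium. For all large $k$:*

*i) if $U_\infty(a_-)<m^*<L_\infty(a_+)$, then $m^*$ is distributionally stable under every $k$-sensitive tBRD;*

*ii) if $m^*<U_\infty(a_-)$ or $m^*>L_\infty(a_+)$, then it is distributionally stable under none.*

We say that $m^*$ **survives** in the first case and is **eliminated** in the second.

*Example 2* (The leading example of Zusai, 2018a). Let $F(m)=(49m-1)/20$ and $P(\theta)=\sqrt{\theta+1}-1$ on $[0,3]$. The equilibria are $0$, $a=1/5$ and $1/4$. Here $\Phi_a(m)=m-P(4.9m-0.54)$. It decreases while the argument of $P$ lies in $(0,3)$, and increases elsewhere. The limiting band is therefore $[27/245,\,177/245]$. The equilibrium $1/4$ is eliminated, and for large $k$ even an initial participation of $0.72$ can collapse. ∎

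### 5.2 Selection under all monotone dynamics

An observer may know only that switching rates are monotone. This case also has an exact answer.

**Theorem 5** (Stability under all monotone dynamics). *Under Assumptions 1 and 2, for every tipping point $a$,*

$$\sup U(a)=1-\max_{m\in[a,1]}\,[G(m)-m],\qquad \inf L(a)=\max_{m\in[0,a]}\,[m-G(m)],$$

*where the supremum and infimum range over monotone dynamics. If the game has more than one aggregate equilibrium, then an equilibrium $m^*$ is distributionally stable under every monotone dynamic if and only if one of the following holds:*

*a) $m^*$ is the largest equilibrium and $1-m^*\le\max_{m\in[a_-,m^*]}[G(m)-m]$;*

*b) $m^*$ is the smallest equilibrium and $m^*\le\max_{m\in[m^*,a_+]}[m-G(m)]$.*

In words, the distance from $m^*$ to its corner must not exceed the top speed at which the standard BRD approaches $m^*$ from the tipping point. The proof of necessity uses only constant entry and exit rates, so the theorem also holds for the narrower class of dynamics in Zusai (2018a).

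*Example 3* (Example 1 continued). Put $h(b)=\max_{s\in[0,1]}(\tanh bs-s)$, so that $U_\infty(a)=1-h(2\beta)/2$. The hypotheses of Theorem 4 iii) hold. Since $h$ and $s_\beta$ are increasing, there are unique $\beta_1$ and $\beta_2$ with

$$1-s_{\beta_1}=h(2\beta_1),\qquad 1-s_{\beta_2}=h(\beta_2).$$

Numerically, $\beta_1\approx1.198$ and $\beta_2\approx1.505$. Both stable equilibria are eliminated if $\beta<\beta_1$, and both survive if $\beta>\beta_1$. They are distributionally stable under all monotone dynamics exactly when $\beta\ge\beta_2$.

Critical masses cannot detect this survival. Choose $\delta>0$ so small that $P^{-1}(1-\delta)\ge F(1)+D$ and $D':=F(1)-P^{-1}(a-\delta)<D$. For $z\ge a$, let the lowest mass $z-\delta$ and the highest mass $\delta$ of types participate. The inflow is at most $Q(D')$, and the outflow is at least $\delta e^{k(D-D')}Q(D')$. Hence, for large $k$, no $z\ge a$ is a critical mass to increase $m$. ∎

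### 5.3 Risk dominance and potential maximization

In the linear game $F(m)=m-c$, action $I$ is risk dominant when $c<1/2$.

**Proposition 2** (Risk dominance). *Under Assumptions 1 and 2, let $F(m)=m-c$ with $0<c<1/2$. Suppose that $P(-\theta)=1-P(\theta)$, that $P$ is concave on $[0,\infty)$, and that there are exactly three aggregate equilibria $m_L<a<m_H$. Under any tBRD, if $m_L$ is distributionally stable, then so is $m_H$.*

This does not amount to unique selection. The equilibria in Example 3 are simple zeros of $G(m)-m$, so its strict inequalities persist for $c$ slightly below $1/2$. There is thus an open set of pairs $(\beta,c)$ for which both equilibria are eliminated. On another open set, both are distributionally stable under every monotone dynamic.

Zusai (2018a) also asks about a link with global games, whose selection is associated with potential maximization (Frankel, Morris and Pauzner, 2003). Distributional stability can disagree with that criterion.

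*Example 4* (The potential maximizer is eliminated). Let types be uniform on $[0,1]$ and $F(m)=\min\{2m-1/10,\,2/5\}$. The equilibria are $0$, $a=1/10$ and $2/5$. The potential $\int_0^m(F(u)-u)\,du$ has its unique maximum, $7/400$, at $m=2/5$. But $U_\infty(a)=11/20$, so this equilibrium is eliminated. By Theorem 5, the equilibrium $0$ is distributionally stable under every monotone dynamic. ∎

### 5.4 A caveat on comparative statics

Widening the range of gains to which switching rates respond need not make stability harder to achieve.

*Example 5* (Stability restored). Spread masses $1/4$, $1/4$ and $1/2$ uniformly over $[0,1]$, $[10,11]$ and $[30,31]$. Let $F$ interpolate linearly between

$$(0,0),\ (0.2,0),\ (0.25,12),\ (0.4,12),\ (0.45,17),\ (1,17).$$

The equilibria are $0$, $a=12/59$ and $1/2$, and $F(a)<1$. Let $Q(q)=\min\{q/\pi,1\}^n$ for $q>0$. Evaluating (2) at $m=0.45$ gives $U_\infty(a)\le0.45$. So $1/2$ is distributionally stable for $\pi=18$ and large $n$.

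Now take $\pi=13$ and $n\ge60$, so that $Q(12)<0.01$. Let exactly the top group participate at time 0. Its participation is $e^{-t}/2$ at time $t$. That of the middle group is at most $0.01t/4$, and that of the bottom group is at most $(1-e^{-t})/4$. Thus $m_t<0.4$ on $[1,3]$, and during this interval the bottom group enters at a rate below $0.01$. It follows that

$$m_3\le e^{-3}/2+(1-e^{-1})/4+0.05/4<0.2.$$

Nobody enters afterwards, so $m_\infty=0$ and $1/2$ is not distributionally stable. ∎

## 6 Concluding remarks

Under our assumptions, distributional stability is governed by the tipping bands. A critical mass asks whether the aggregate can move the wrong way for an instant. The band asks whether it can keep doing so until it passes the tipping point. We have answered the second question exactly in the limit of high payoff sensitivity, and for the class of all monotone dynamics.

For a given dynamic of moderate sensitivity, Theorems 2 and 3 provide only bounds. Example 5 shows that the sensitive limit is not always the worst tBRD, so a closed formula for the worst case over tBRDs remains open. So does the extension to more than two actions.

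## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $y$ and $y'$ be driven by $g$ and $g'$. Then

$$\begin{aligned}\dot y-\dot y'={}&(1-y)[Q_I(g-\theta)-Q_I(g'-\theta)]+y[Q_O(\theta-g')-Q_O(\theta-g)]\\&-(y-y')[Q_I(g'-\theta)+Q_O(\theta-g')].\end{aligned}$$

The last term is nonpositive where $y>y'$. The first two brackets are nonpositive if $g\le g'$. Otherwise each is nonnegative and has Lebesgue integral in $\theta$ at most $\bar Q(g-g')$. As $\mathbb P$ has density at most $L_P$,

$$\mathbb E(y_t-y'_t)_+\le\mathbb E(y_0-y'_0)_++2\bar QL_P\int_0^t(g_s-g'_s)_+\,ds.\tag{A.1}$$

For a fixed initial composition, (A.1) shows that $g\mapsto F(\mathbb Ey)$ is a contraction on continuous paths over any time interval shorter than $1/(2\bar QL_PL_F)$. This gives global existence and uniqueness.

For the comparison, take $y'=x$ and $g'_s=F(m_s)$. Then $(g_s-g'_s)_+\le L_F\,\mathbb E(y_s-x_s)_+$. By (A.1) and Gronwall's inequality, $\mathbb E(y_t-x_t)_+=0$. □

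*Proof of Lemma 2.* i) Let $\hat\theta$ be the projection of $\theta$ onto $[F(0)-1,F(1)+1]$. The function $W=\int_0^mF(u)\,du-\mathbb E[\hat\theta x]$ is bounded, and

$$\dot W=\mathbb E[(F(m)-\hat\theta)\dot x]\ge\mathbb E\big[\min\{1,|F(m)-\theta|\}\,|\dot x|\big]\ge0.$$

If $|G(m)-m|\ge\varepsilon$, a mass of at least $\varepsilon$ is not playing a best response. A mass of at least $\varepsilon/2$ among them would gain $\varepsilon/(2L_P)$ or more by switching. So $\dot W$ is at least a positive constant depending on $\varepsilon$.

Hence the set of times with $|G(m_t)-m_t|\ge\varepsilon$ has finite measure for each $\varepsilon>0$. Since $G(m_t)-m_t$ is Lipschitz in $t$, it tends to zero. As $m_t$ is continuous and there are finitely many equilibria, $m_t$ converges to one of them.

ii) Start $y$ from $x_T$ and drive it by the constant payoff $F(w)$. No type $\theta\le F(w)$ leaves, so $\mathbb Ey\ge w$ at all times. Lemma 1 gives the claim. Part iii) follows by reflection. □

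### A.2 Proof of Proposition 1

For $w$ slightly above a tipping point $a$, we have $G(w)>w$. The composition $\mathbf 1\{P(\theta)\le w\}$ has aggregate $w$ and satisfies the hypothesis of Lemma 2 ii). So $a$ is not distributionally stable.

If $U(a_-)<m_0<L(a_+)$, then $m_\infty$ lies strictly between the adjacent tipping points, so it equals $m^*$.

If $m_0<U(a_-)$, choose $x'_0$ with $\mathbb Ex'_0>m_0$ whose aggregate limit is at most $a_-$. By Lemma 1, the aggregate limit from $(m_0/\mathbb Ex'_0)\,x'_0$ is also at most $a_-$. Hence $m_0\notin B(m^*)$. The case $m_0>L(a_+)$ follows by reflection. The last assertion follows because $m^*>0$ when $a_-$ exists, and $m^*<1$ when $a_+$ exists. □

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $r=r_I+r_O$, so that $\dot m=\mathbb Er_I-\mathbb E[rx]$. For $\mathbb Ex=z$ and $\lambda\ge0$,

$$\mathbb E[rx]=\lambda z+\mathbb E[(r-\lambda)x]\le\lambda z+\mathbb E(r-\lambda)_+.$$

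Since $r_Ir_O=0$, we have $(r-\lambda)_+=(r_I-\lambda)_++(r_O-\lambda)_+$. Thus $\dot m$ is at least the bracket in (1).

Now choose $\lambda\ge0$ with $\mathbb P\{r>\lambda\}\le z\le\mathbb P\{r\ge\lambda\}$. Let $x$ be 1 on $\{r>\lambda\}$ and 0 on $\{r<\lambda\}$. On $\{r=\lambda\}$, give it a constant value that makes $\mathbb Ex=z$. Equality then holds. □

*Proof of Theorem 2.* Since $G(z)>z$, we have $\theta_z<F(z)$. Put $\lambda=Q_I(F(z)-\theta_z)$ and $s=e^{-\lambda t}$. Drive $y$ from $x_0$ by the constant payoff $F(z)$, and divide the types into three groups.

- Types $\theta\le\theta_z$ enter at rate at least $\lambda$, so $y_t\ge1-s+sx_0$.
- Types counted in $e(z)$ satisfy $y_t\ge0\ge sx_0-s$.
- All other types leave at rate at most $\lambda$, so $y_t\ge sx_0$.

Adding up gives $\mathbb Ey_t\ge(1-s)z+s(\mathbb Ex_0-e(z))\ge z$. By Lemma 1, $m_t\ge z$. □

### A.4 Proof of Theorem 3

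Write $\lambda(m)=Q_I(F(m)-F(w))$.

*Part i).* Put $\delta=\gamma/2$ and $m_0=H(w,\delta^{-2})-2\delta$. Taking $m=w$ in the infimum shows that $m_0\le w+1-G(w)-\gamma=1$. We may assume $m_0>a$, since $U(a)\ge a$. For $m\in[w,1]$, the upper half-line

$$S(m)=\{\theta:Q_O(\theta-F(m))>\delta^{-2}\lambda(m)\}$$

has mass at least $m_0-m+2\delta$.

Let $A=\{\theta:P(\theta)>G(w)+1-m_0\}$. This is an upper half-line of mass $m_0-w+2\delta$. Let $M=\{\theta>F(w)\}\setminus A$, which has mass $1-m_0$. Start the trajectory from $x_0=1-\mathbf 1_M$, whose aggregate is $m_0$.

As long as the aggregate has stayed at or above $w$, all types $\theta\le F(w)$ participate. If $m_t$ ever reaches $w$, Lemma 2 iii) applies at the first such time. Then $m_\infty\le w<a$, so $U(a)\ge m_0$, as required. Suppose therefore that $m_t>w$ for all $t$.

Let $J_t^+$ and $J_t^-$ be the gross rates of entry and exit, and put $N_t=\int_0^tJ_s^+\,ds$. The participants in $M$ have mass at most $N_t$. Hence the nonparticipants in $A$ have mass at most

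$$(1-m_t)-(1-m_0-N_t)=m_0-m_t+N_t.$$

Both $A$ and $S(m_t)$ are upper half-lines of mass at least $m_0-m_t+2\delta$, and so is their intersection. Thus $S(m_t)$ contains participants of mass at least $2\delta-N_t$.

Every nonparticipant has $\theta>F(w)$, so $J_t^+\le\lambda(m_t)$. While $N_t\le\delta$, it follows that

$$J_t^-\ge\delta\cdot\delta^{-2}\lambda(m_t)\ge J_t^+/\delta.\tag{A.2}$$

If $N_t$ reached $\delta$, integrating (A.2) would give $m_0-m_t\ge(1/\delta-1)\delta=1-\delta$. Then $m_t\le\delta<\gamma\le w$, which we have excluded.

So $N_t<\delta$ for all $t$. At every time, (A.2) holds and participants of mass at least $\delta$ have $\theta>F(m_t)$. A mass of at least $\delta/2$ among them has $\theta-F(m_t)\ge\delta/(2L_P)$. Therefore

$$\dot m_t\le-(1-\delta)J_t^-\le-(1-\delta)\,\frac\delta2\,Q_O\!\Big(\frac{\delta}{2L_P}\Big)<0$$

for almost every $t$. This contradicts $m_t>w$ for all $t$.

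*Part ii).* Here $0<\gamma<1$. Fix $z\in[w,1]$ and let $p=\mathbb P\{Q_O(\theta-F(z))>\gamma^2\lambda(z)\}$. It suffices to prove that $\mathbb Ex_0\ge z+p+\gamma$ implies $m_\infty\ge w$.

If $\lambda(z)=0$, then $F(z)=F(w)$ and $p=1-G(w)$. So $\mathbb E[x_0;\theta\le F(w)]\ge\mathbb Ex_0-p\ge w$, and Lemma 2 ii) applies.

Otherwise put $T=\log(1/\gamma)/\lambda(z)$, and drive $y$ from $x_0$ by the constant payoff $F(z)$. Outside a set of mass $p$, the exit rate is at most $\gamma^2\lambda(z)$. For $t\le T$, therefore,

$$\mathbb Ey_t\ge\mathbb Ex_0-p-\gamma^2\log(1/\gamma)\ge z.$$

Lemma 1 gives $x_T\ge y_T$. Along $y$, types $\theta\le F(w)$ enter at rate at least $\lambda(z)$, so $y_T\ge1-\gamma$ for them. Hence $\mathbb E[x_T;\theta\le F(w)]\ge G(w)-\gamma=w$, and Lemma 2 ii) applies again. □

### A.5 Proof of Theorem 4

By reflection, it suffices to treat $U$.

*Parts i) and ii).* Let $\ell=L_PL_F$ and $\varphi(m,w)=m+1-P(2F(m)-F(w))$. This function is $(1+2\ell)$-Lipschitz in $m$ and $\ell$-Lipschitz in $w$. Therefore

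$$\Big|\min_{m\in[w,1]}\varphi(m,w)-U_\infty(a)\Big|\le(1+3\ell)|w-a|.\tag{A.3}$$

For small $\varepsilon>0$, put $w_\pm=a\pm\varepsilon$ and $\gamma_\pm=\pm(G(w_\pm)-w_\pm)$. Then $0<\gamma_\pm\le\ell\varepsilon$. Define

$$\eta=\frac1k\log\frac4{\min\{\gamma_-,\gamma_+\}^2},$$

and suppose that $\eta<D-(F(1)-F(0))$.

For $q\in[0,F(1)-F(0)]$, sensitivity and monotonicity of $Q$ give

$$d>q+\eta\ \Longrightarrow\ Q(d)>e^{k\eta}Q(q),\qquad d\le q-\eta\ \Longrightarrow\ Q(d)\le e^{-k\eta}Q(q).$$

Apply these with $d=\theta-F(m)$ and $q=F(m)-F(w_\pm)$. Since $e^{k\eta}\ge4/\gamma_-^2$ and $e^{-k\eta}\le\gamma_+^2$, we obtain

$$H(w_-,4/\gamma_-^2)\ge\min_{m\ge w_-}\varphi(m,w_-)-L_P\eta,\qquad H(w_+,\gamma_+^2)\le\min_{m\ge w_+}\varphi(m,w_+)+L_P\eta.$$

Theorem 3 and (A.3) now yield

$$|U(a)-U_\infty(a)|\le(1+4\ell)\varepsilon+L_P\eta.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves i). For ii), take $\varepsilon=1/k$. Nondegeneracy bounds $\gamma_\pm$ below by a positive multiple of $1/k$, so $\eta=O(k^{-1}\log k)$.

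*Part iii).* We compare the trajectory with a path driven by a falling payoff. Put $\hat b=2F(\hat m)-F(a)$, so that $U_\infty(a)=\hat m+1-P(\hat b)\le1$. The first-order condition at $\hat m$ is $2F'(\hat m)P'(\hat b)=1$. In particular, $F(\hat m)>F(a)$. The function

$$\psi(v)=2F(\hat m+P(v)-P(\hat b))-v-F(a)$$

has $\psi(\hat b)=\psi'(\hat b)=0$. So $\psi(v)\ge-C(v-\hat b)^2$ near $\hat b$, for some constant $C$.

Take any $x_0$ with $\mathbb Ex_0\ge U_\infty(a)-\log k/(8L_Fk)$. For $v\in[\hat b,\infty]$, put

$$z(v)=\hat m+P(v)-P(\hat b)-\zeta,\qquad \zeta=\frac{\log k}{8L_Fk}+\frac{L_P}k.$$

For large $k$, $z(v)\in[0,1]$. The map $b\mapsto\int_b^\infty ke^{k(F(z(v))-v)}dv$ is a continuous decreasing bijection from $[\hat b,\infty]$ onto some bounded interval $[0,T]$. Let $t\mapsto b_t$ be its inverse, and drive $y$ from $x_0$ by $g_t=F(z(b_t))$.

Since $Q(q)\le e^{kq}$, a change of variables bounds the cumulative exit rate:

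$$\int_0^tQ(\theta-g_s)\,ds\le\int_{b_t}^\infty ke^{k(\theta-v)}dv=e^{k(\theta-b_t)}.$$

Consequently

$$\mathbb Ey_t\ge\mathbb Ex_0-\mathbb E\min\{1,e^{k(\theta-b_t)}\}\ge\mathbb Ex_0-(1-P(b_t))-L_P/k\ge z(b_t).$$

Lemma 1 gives $x_T\ge y_T$.

Let $w=a+1/k$. For large $k$, we have $(\log2)/k\le g_t-F(w)\le D$ on $[0,T]$. Along $y$, types $\theta\le F(w)$ therefore never leave, and their cumulative entry rate is at least

$$\frac12\int_0^Te^{k(g_t-F(w))}dt\ \ge\ \frac k2\int_{\hat b}^{\hat b+k^{-1/2}}e^{k\psi(v)-2L_Fk\zeta-L_F}\,dv\ \ge\ c_1k^{1/4}$$

for some $c_1>0$ independent of $k$. Hence $\mathbb E[x_T;\theta\le F(w)]\ge G(w)-\exp(-c_1k^{1/4})$. By nondegeneracy, this is at least $w$ for large $k$, uniformly in $x_0$. Lemma 2 ii) gives $m_\infty>a$, which proves the bound. □

### A.6 Proof of Theorem 5

Let $z$ maximize $G(m)-m$ on $[a,1]$, and put $\bar U=z+1-G(z)$. Since $a$ is a tipping point, $G(z)>z>a$.

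Fix a monotone dynamic. By monotone convergence, there is $T$ with $\mathbb E[1-e^{-TQ_I(F(z)-\theta)}]\ge z$. Drive $y$ from any $x_0$ by the constant payoff $F(z)$. For $t\ge T$, the choice of $T$ gives $\mathbb Ey_t\ge z$. For $t\le T$, since only types above $F(z)$ leave,

$$\mathbb Ey_t\ge\mathbb Ex_0-(1-G(z))(1-e^{-\bar QT}).$$

By Lemma 1,

$$U(a)\le z+(1-G(z))(1-e^{-\bar QT})\le\bar U.\tag{A.4}$$

Conversely, take $w$ slightly below $a$ and put $\gamma=w-G(w)$. On $(0,\infty)$, let $Q_O=1$ and $Q_I=\gamma^2/8$. Then $H(w,4/\gamma^2)=\min_{m\ge w}[m+1-G(m)]$. Theorem 3 i), with $w\uparrow a$, shows that $\sup U(a)=\bar U$. Reflection gives the formula for $L$.

Now let $m^*$ be a stable equilibrium and $a=a_-$. We claim that $U(a)<m^*$ under every monotone dynamic if and only if $\bar U\le m^*$. Necessity follows from $\sup U(a)=\bar U$. For sufficiency, suppose that $\bar U\le m^*$. If $G(z)<1$, the last inequality in (A.4) is strict. If $G(z)=1$, then $\bar U=z$ is not an equilibrium, so $\bar U<m^*$. This proves the claim.

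With Proposition 1, the claim gives condition a) for the largest equilibrium. Reflection gives b) for the smallest.

Finally, $\bar U\le m^*$ implies $z\le m^*$, hence $G(z)\le m^*$, and hence $2m^*\ge1+z>1$. The reflected condition at $a_+$ implies $2m^*<1$. An equilibrium with tipping points on both sides cannot satisfy both. □

### A.7 Proof of Proposition 2

The function $G(m)-m$ is concave on $[c,1]$ and positive at $c$. So there is no tipping point in $[c,1]$, and $a<c<1/2$. By symmetry of $P$,

$$G(1-m_L)\ge P(c-m_L)=1-m_L.$$

There is therefore an equilibrium in $[1-m_L,1]$, and so $m_H\ge1-m_L$.

Suppose that $\mathbb Ex_0>1-L(a)$. The trajectory $x'$ from $x'_0(\theta)=1-x_0(-\theta)$ has initial aggregate below $L(a)$, so its aggregate limit is below $a$. Because $Q_I=Q_O$, the path $y_t(\theta)=1-x'_t(-\theta)$ starts at $x_0$ and is driven by

$$c-\mathbb Ex'_t=\mathbb Ey_t-(1-c)\le F(\mathbb Ey_t).$$

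Lemma 1 gives $m_\infty>1-a>a$. Hence $U(a)\le1-L(a)$.

If $m_L$ is distributionally stable, then $m_L<L(a)$. It follows that $m_H\ge1-m_L>1-L(a)\ge U(a)$. By Proposition 1, $m_H$ is distributionally stable. □
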